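# Short Proofs of the Nonasymptotic Bounds of Joint Source-Channel Coding with Hierarchical Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shao *et al.* gave one-shot converse and achievability bounds for conveying an observable source and a hidden source over a noisy channel, and stated an exact Gaussian approximation for the Gaussian case. This paper gives short, self-contained proofs. First, both one-shot bounds are proved in full, the achievability bound in a stronger form. The main tool is a decoder that divides each likelihood by the codeword index and is analyzed by one union bound. Second, we consider a Gaussian source of length $k$, an additive white Gaussian noise channel and a per-codeword power constraint. The lower half of the Gaussian approximation is proved for all nondegenerate distortion levels. The upper half is proved, with remainder at most $\frac12\log k+O(1)$, when the constraint on the observable source is strictly the tighter one. Third, some restriction is unavoidable. The approximation is false when the two constraints are equally tight, and also when the hidden-source constraint is tighter and the rate-distortion function exceeds capacity. In the remaining case its upper half is left open.

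## I. Introduction

The semantic source model of Liu *et al.* [2] consists of a pair $(S,X)$. The encoder sees only $X$, and the receiver must reproduce both components, each to its own distortion level. Shao *et al.* [1] studied the joint source-channel coding (JSCC) of such a pair at finite blocklength. Their main result consists of a one-shot converse [1, Thm. 1], a one-shot achievability bound [1, Thm. 2], and a Gaussian approximation drawn from them [1, Thm. 7]. The approximation is stated to be exact, up to a logarithmic remainder, for a Gaussian memoryless source (GMS) over an additive white Gaussian noise (AWGN) channel.

In this paper, we derive these results from two elementary lemmas and the Berry–Esseen theorem. The one-shot bounds are obtained at full strength. The Gaussian approximation cannot be, because it is false in the generality stated.

### A. Main Contributions

1. We show in a few lines that a random positive integer $J$ can be sent with error probability at most $\mathbb E\min\{1,Je^{-\imath(Y;Z)}\}$. This yields a strengthening of [1, Thm. 2]. The converse [1, Thm. 1] follows from Markov's inequality.

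2. For the GMS and the AWGN channel with a per-codeword power constraint, we prove the lower half of [1, Thm. 7] for all nondegenerate distortion levels. We prove the upper half, with a smaller remainder, when the constraint on $X$ is strictly tighter than that on $S$.

3. We disprove the upper half when the constraints are equally tight, and when the constraint on $S$ is tighter and the rate $R$ exceeds the capacity $C$. We do not decide it when the constraint on $S$ is tighter and $R\le C$.

We next explain where the proofs become simpler. *First*, the approximate maximum a posteriori analysis of [3] and the Poisson matching lemma of [4] are replaced by the inequality $\sum_{j\ge1}\mathbb P[\Xi\ge j]\le\mathbb E\,\Xi$. No point process or auxiliary threshold is needed. *Second*, the uniform bound on a ratio of chi-square densities used in [1], [3] is replaced by a short coupling. *Third*, one rotation of the semantic noise handles both constraints in the Gaussian converse, and Chebyshev's inequality handles the constraint on $S$ in the achievability proof. Types, typical sets and the three-sphere geometry of [1] do not appear.

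### B. Related Work

Kostina and Verdú [3] found the dispersion of lossy JSCC with one source, and treated hidden sources without a channel in [5]. Our Lemma 1 is their converse argument in compressed form. When the constraint on $X$ is strictly tighter, the Gaussian approximation can also be deduced from [3, Thm. 19]. That theorem has a sharper converse remainder than ours and a weaker achievability remainder, and we do not use it.

The shortest earlier one-shot JSCC proof known to us is that of Li and Anantharam [4, Thm. 4]. Our decoder is theirs with the $j$th Poisson arrival time replaced by $j$, at a cost of at most a factor of two in the bound. Mahmood [6] uses an infinite codebook with a first-match encoder on block erasure channels, where our decoder reduces to his. Random thresholds and smoothing by an independent term, which keep the remainder small, appear in [6], [7]. The spherical-cap estimate is classical (see [8]), as is the power padding [9]. For coupling bounds on relative entropy, see [10].

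Our second counterexample follows Kochman, Ordentlich and Polyanskiy [11] in treating fluctuations of the channel noise as a broadcast problem. It uses the auxiliary variable of Reznic, Feder and Zamir [12], with hypercontractivity in place of the entropy-power inequality; compare [13].

### C. Organization of the Paper

Section II fixes the model. Sections III and IV give the one-shot bounds, and Section V treats the Gaussian case. The theorems are proved in the appendices. Only the counterexample needs Appendix D.

## II. Problem Formulation and Important Notations

### A. Notations

Alphabets are standard Borel, logarithms are natural, and $a^+=\max\{a,0\}$. We write $Q$ for the standard normal tail and $\phi_v$ for the density of $\mathcal N(0,vI)$ in the relevant dimension. The symbols $O_P$ and $o_P$ denote orders in probability.

### B. System Model

A source $P_{SX}$ and a channel $P_{Z|Y}$ are given. A code consists of an encoder $P_{Y|X}$ and a decoder $P_{\hat S\hat X|Z}$. The excess-distortion event is
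$$\mathcal E=\{\mathsf d_s(S,\hat S)>D_s\}\cup\{\mathsf d_x(X,\hat X)>D_x\},$$
and $\epsilon^*$ is the infimum of $\mathbb P[\mathcal E]$ over codes.

### C. Important Definitions

**Definition 1 (Information density).** For a distribution $P_{\bar Z}$, let $\imath_{Y;\bar Z}(y;z)=\log\frac{dP_{Z|Y=y}}{dP_{\bar Z}}(z)$, with value $+\infty$ on the singular part. We write $\imath(y;z)$ when $P_{\bar Z}$ is the output distribution induced by $P_Y$, and then assume $P_{YZ}\ll P_Y\times P_Z$. Conditional information densities are defined likewise.

**Definition 2 (Tilted information).** Let $\mathsf d$ be nondecreasing in both arguments, let $\lambda\ge0$, and put
$$\mathsf e(s,x,\hat s,\hat x)=\mathsf d\big(\mathsf d_s(s,\hat s),\mathsf d_x(x,\hat x)\big)-\mathsf d(D_s,D_x).$$
A tilted information is any function $\jmath(s,x,\hat s,\hat x)$ satisfying
$$\mathbb E\exp\{\jmath(S,X,\hat s,\hat x)-\lambda\,\mathsf e(S,X,\hat s,\hat x)\}\le1\quad\text{for all }(\hat s,\hat x).\tag{1}$$

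The choice in [1, Eq. (15)] is $\jmath=\log\frac{dP_{X|\hat s,\hat x}}{dP_X}(x)+\lambda^\star\mathsf e$ for an optimal test channel. It satisfies (1) because a density integrates to one.

**Definition 3 (Distortion ball).** Let $\mathcal B(x)=\{\hat x:\mathsf d_x(x,\hat x)\le D_x\}$. Given $P_{\hat X}$, put
$$p(x)=P_{\hat X}(\mathcal B(x)),\qquad \pi(x,\hat s)=\mathbb P[\mathsf d_s(S,\hat s)>D_s\mid X=x].$$

## III. General Converse Bounds

Every converse in this paper starts from one change of measure.

**Lemma 1.** Let $F\ge0$ satisfy $\mathbb EF(S,X,\hat s,\hat x)\le1$ for all $(\hat s,\hat x)$. Then, for every code and every $P_{\bar Z}$,
$$\mathbb E\big[F(S,X,\hat S,\hat X)\,e^{-\imath_{Y;\bar Z}(Y;Z)}\big]\le1 .$$

*Proof.* As measures, $e^{-\imath_{Y;\bar Z}(y;\cdot)}P_{Z|Y=y}\le P_{\bar Z}$. The expectation is therefore at most that of $F$ when the decoder is fed an independent sample from $P_{\bar Z}$. In that case $(\hat S,\hat X)$ is independent of $(S,X)$. ∎

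**Theorem 1 (Converse).** For every code, tilted information $\jmath$, distribution $P_{\bar Z}$ and $\gamma\ge0$,
$$\mathbb P[\mathcal E]\ge\mathbb P\big[\jmath(S,X,\hat S,\hat X)-\imath_{Y;\bar Z}(Y;Z)\ge\gamma\big]-e^{-\gamma}.$$

The proof is in Appendix A.

**Remark 1.** Maximizing over $\gamma$, $P_{\bar Z}$ and $\mathsf d$, and then minimizing over codes, gives [1, Thm. 1 and Cor. 1]. The notation there suppresses the arguments $(\hat s,\hat x)$ of $\jmath$. When $\jmath$ depends on them, the minimization includes the decoder.

## IV. General Achievability Bounds and Coding Scheme

### A. Achievable Coding Scheme

Let the message $J$ be a random positive integer with any distribution. Draw $Y(1),Y(2),\dots$ i.i.d. from $P_Y$, independently of $J$, and send $Y(J)$. The decoder outputs
$$\hat J=\arg\max_{j}\ \frac{e^{\imath(Y(j);Z)}}{j},$$
or $\hat J=1$ if there is no unique maximizer.

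**Lemma 2.** With $(Y,Z)\sim P_YP_{Z|Y}$ independent of $J$,
$$\mathbb P[\hat J\ne J]\le\mathbb E\min\{1,\,Je^{-\imath(Y;Z)}\}.$$

*Proof.* Condition on $J$, $Y=Y(J)$ and $Z$. The other codewords are still distributed as $\bar Y\sim P_Y$. Put $\Xi=Je^{\imath(\bar Y;Z)-\imath(Y;Z)}$. An index $j\ne J$ ties with or beats $J$ with probability $\mathbb P[\Xi\ge j]$. Since $e^{\imath(\bar Y;Z)}$ has conditional mean one, the conditional error probability is at most
$$\sum_{j\ge1}\mathbb P[\Xi\ge j]\le\mathbb E\,\Xi=Je^{-\imath(Y;Z)} .$$
It is also at most one. ∎

The bound remains valid if the search is restricted to a range known to contain $J$.

### B. Achievability Bounds

**Theorem 2 (Achievability).** Fix integers $M_1,M_2\ge1$, a distribution of the channel input $Y=(Y_1,Y_2)$, and $P_{\hat S\hat X}$. Let $T(x)=\sum_{i=0}^{M_1-1}(1-p(x))^i$. There is a code with at most $M_1M_2$ codewords such that
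$$\begin{aligned}\mathbb P[\mathcal E]\le{}&\mathbb E\min\{1,T(X)e^{-\imath(Y_1;Z)}\}+\mathbb E(1-p(X))^{M_1}+\mathbb E\min\{1,M_2e^{-\imath(Y_2;Z|Y_1)}\}\\&+\mathbb E\Big[T(X)\int_{\mathcal B(X)}P_{\hat X}(d\hat x)\int_0^1\big(P_{\hat S|\hat X=\hat x}\{\hat s:\pi(X,\hat s)>t\}\big)^{M_2}dt\Big],\end{aligned}\tag{2}$$
where $X$ is independent of $(Y,Z)$. The third term can be omitted if $M_2=1$.

The proof is in Appendix B. Replacing $T(X)$ by the larger number $M_1$ in the first term gives [1, Thm. 2].

**Corollary 1.** For every $P_Y$, $P_{\hat X}$ and map $h$ from $\hat{\mathcal X}$ to $\hat{\mathcal S}$,
$$\epsilon^*\le\mathbb E\min\Big\{1,\frac{e^{-\imath(Y;Z)}}{p(X)}\Big\}+\mathbb P[p(X)=0]+\sup_{x,\ \hat x\in\mathcal B(x)}\pi(x,h(\hat x)).\tag{3}$$
This also holds under any constraint on individual codewords that $P_Y$ satisfies almost surely.

*Proof.* Take $Y_1=Y$, $M_2=1$ and $\hat S=h(\hat X)$. Use $T\le1/p$ and let $M_1\to\infty$. ∎

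## V. Transmission of a GMS over an AWGN Channel

Let $X\sim\mathcal N(0,\sigma^2I_k)$, $S=X+N$ and $Z=Y+W$. The noises $N\sim\mathcal N(0,\tau^2I_k)$ and $W\sim\mathcal N(0,I_n)$ are independent of each other and of $(X,Y)$. Every codeword satisfies $\|Y\|^2\le n\rho$, and both distortions are mean-square errors per letter. The parameters $\sigma,\tau,\rho>0$ and $D_s,D_x$ are fixed. Put
$$D_0=D_s-\tau^2,\qquad D_1=D_x,\qquad D=\min\{D_0,D_1\}.$$
We assume the nondegenerate case $0<D<\sigma^2$. The constraint on $X$ is the tighter one when $D_1<D_0$. For $\alpha\in[0,1]$, define
$$D_\alpha=\alpha D_1+(1-\alpha)D_0,\qquad R_\alpha=\tfrac12\log\frac{\sigma^2}{D_\alpha},\qquad \tilde V_\alpha=\tfrac12+(1-\alpha)^2\,\frac{2D_\alpha\tau^2+\tau^4}{2D_\alpha^2},$$
$$C=\tfrac12\log(1+\rho),\qquad V=\tfrac12\big(1-(1+\rho)^{-2}\big),\qquad G_\alpha=nC-kR_\alpha,\qquad \upsilon_\alpha^2=nV+k\tilde V_\alpha .$$
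Also let $R=\frac12\log(\sigma^2/D)$ and $V_s=\tilde V_0-\frac12$.

The assertion of [1, Thm. 7] is that, for the best slope $\alpha$,
$$\epsilon^*=Q\Big(\frac{G_\alpha+\theta}{\upsilon_\alpha}\Big),\qquad-\tfrac12\log n+O(1)\le\theta\le\log k+\log\log k+O(1).\tag{4}$$

**Theorem 3 (Gaussian approximation).** Let $n,k\ge2$ and $m=\min\{n,k\}$. There is a constant $c$, depending only on the fixed parameters, for which the following hold.

(a) With independent $\mathsf A\sim\mathcal N(0,\upsilon_1^2)$ and $\mathsf B\sim\mathcal N(0,kV_s)$,
$$\epsilon^*\ge\mathbb P\big[\mathsf A>G_1+\tfrac12\log k\ \text{ or }\ \mathsf A+\mathsf B>G_0+\tfrac12\log k\big]-\frac c{\sqrt m}.$$

(b) If $D_1<D_0$, then
$$\epsilon^*\le Q\Big(\frac{G_1-\frac12\log k}{\upsilon_1}\Big)+\frac c{\sqrt m}.$$

The proof is in Appendix C. To compare it with (4), we pass to the usual second-order regime.

**Corollary 2.** Let $k\to\infty$ with $nC-kR=O(\sqrt k)$. Then, for every $\alpha\in[0,1]$,
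$$\epsilon^*\ge Q\Big(\frac{G_\alpha+\frac12\log k+O(1)}{\upsilon_\alpha}\Big).$$
If $D_1<D_0$, then (4) holds with $\alpha=1$ and $|\theta|\le\frac12\log k+O(1)$.

*Proof.* Here $n$ is of order $k$. When the argument of $Q$ is bounded, an additive error $O(k^{-1/2})$ equals a shift of $O(1)$ in its numerator.

Suppose $D_0\ne D_1$, and let $\alpha^*\in\{0,1\}$ index the smaller of the two. Theorem 3 gives both claims at $\alpha^*$. Moving to another $\alpha$ increases $G_\alpha$ by at least a constant times $k|\alpha-\alpha^*|$, and changes $1/\upsilon_\alpha$ by $O(|\alpha-\alpha^*|/\sqrt k)$. For large $k$ the argument of $Q$ therefore increases, so the lower bound persists.

Suppose $D_0=D_1$. Then $G_\alpha$ is constant, and $\mathsf A+(1-\alpha)\mathsf B\sim\mathcal N(0,\upsilon_\alpha^2)$ is at most $\max\{\mathsf A,\mathsf A+\mathsf B\}$. Apply Theorem 3(a). ∎

The condition $D_1<D_0$ cannot simply be dropped. If $n=\lceil kR/C\rceil$, then $G_\alpha\ge0$, so (4) would give $\epsilon^*\le\frac12+o(1)$ whatever the choice of $\alpha$.

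**Theorem 4 (Failure of the approximation).** Let $n=\lceil kR/C\rceil$. Then $\liminf_{k\to\infty}\epsilon^*>\frac12$ in each of the following cases:

(a) $D_0=D_1$;

(b) $D_0<D_1$ and $R>C$.

The proof is in Appendix D.

**Remark 2.** The achievability argument in [1, App. H] identifies $\tilde V_\alpha$ with the dispersion of the observable source. That dispersion is $\frac12$, so the identification is valid only at $\alpha=1$.

**Remark 3.** In [1] the power constraint is called maximal but is written as an expectation. The per-codeword reading is needed. Under an expectation constraint, the encoder could stay silent with probability $\frac14$ and otherwise use power $4\rho/3$. For $D_1<D_0$ and $n=\lceil kR/C\rceil$, Theorem 3(b) would then give error at most $\frac14+o(1)$, whereas (4) gives $\frac12+o(1)$.

## VI. Conclusion

A change of measure and an index-weighted decoder give both one-shot bounds of [1]. Under a per-codeword power constraint, they also give the lower half of its Gaussian approximation, and the upper half when $D_x<D_s-\tau^2$. The approximation fails when $D_x=D_s-\tau^2$, and when $D_x>D_s-\tau^2$ with $R>C$. Its upper half remains open for $D_x>D_s-\tau^2$ with $R\le C$.

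## Appendix A: Proof of Theorem 1

Outside $\mathcal E$ we have $\mathsf e\le0$. By (1), Lemma 1 therefore applies to $F=e^{\jmath}\,\mathbf 1\{\mathcal E^c\}$. Markov's inequality gives $\mathbb P[\jmath-\imath_{Y;\bar Z}\ge\gamma,\ \mathcal E^c]\le e^{-\gamma}$. Add $\mathbb P[\mathcal E]$ to both sides. ∎

## Appendix B: Proof of Theorem 2

For $j\le M_1$ and $l\le M_2$, draw $\hat X(j)\sim P_{\hat X}$ with conditionally independent satellites $\hat S(j,l)\sim P_{\hat S|\hat X=\hat X(j)}$. Independently, draw $Y_1(j)\sim P_{Y_1}$ with satellites $Y_2(j,l)\sim P_{Y_2|Y_1=Y_1(j)}$.

Let $J_1$ be the first $j$ with $\hat X(j)\in\mathcal B(X)$, or $M_1$ if there is none. Let $J_2$ minimize $\pi(X,\hat S(J_1,l))$ over $l$. Send $(Y_1(J_1),Y_2(J_1,J_2))$, and decode the two indices in turn as in Lemma 2. The terms of (2) bound four possible failures.

1. *$J_1$ is decoded wrongly.* We have $\mathbb E[J_1\mid X]=T(X)$. Apply Lemma 2 to the channel $P_{Z|Y_1}$, and Jensen's inequality to the concave function $\min\{1,\cdot\}$.

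2. *No $\hat X(j)$ lies in $\mathcal B(X)$.* Given $X$, this has probability $(1-p(X))^{M_1}$.

3. *$J_2$ is decoded wrongly from the true $J_1$.* Apply Lemma 2 conditionally on $Y_1(J_1)$, and use $J_2\le M_2$. This failure cannot occur if $M_2=1$.

4. *A match exists, but $\hat S(J_1,J_2)$ is too far from $S$.* Given $X$, the first match has sub-probability law $T(X)P_{\hat X}$ restricted to $\mathcal B(X)$. The inner integral in (2) is the mean of the minimum of $M_2$ independent copies of $\pi(X,\hat S)$.

Some realization of the codebooks does at least as well as the average. ∎

## Appendix C: Proof of Theorem 3

The constant $c$ may change from line to line. We use the Berry–Esseen theorem [14, Sec. XVI.5]: for a sum of $m$ i.i.d. centered variables with variance $v>0$ and third absolute moment $\beta$, the distribution function is within $3\beta v^{-3/2}m^{-1/2}$ of the matching Gaussian one.

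### 1) Preliminaries

Suppose $\|Y\|^2=n\rho$. Put $q=\phi_{1+\rho}$ and
$$A_1=\frac12\Big(\frac{\|X\|^2}{\sigma^2}-k\Big),\qquad A_2=\frac{\rho(\|W\|^2-n)-2\langle Y,W\rangle}{2(1+\rho)},\qquad A=A_1+A_2 .$$
Expanding the squares gives
$$\log\frac{\phi_1(Z-Y)}{q(Z)}=nC-A_2 .\tag{5}$$
By rotational invariance, the law of $A_2$ given $(X,Y)$ is the one obtained at $Y=\sqrt\rho\,(1,\dots,1)$. Thus $A_1$ and $A_2$ are independent, and are distributed as centered i.i.d. sums with variances $k/2$ and $nV$.

By Berry–Esseen, the distribution function of $A$ is within $c/\sqrt m$ of that of $\mathsf A$. Also, each $A_i$ falls in any interval of length $l$ with probability at most $c(1+l)/\sqrt m$. Hence, if $\xi\ge0$ and the pair $(U,\xi)$ is independent of $A_i$, then
$$\mathbb P\big[|A_i+U|\le\xi\big]\le c\,(1+\mathbb E\xi)/\sqrt m .\tag{6}$$

### 2) The lower bound

Appending one coordinate, which the decoder ignores, makes the power constraint an equality at length $n+1$. This changes the bound in (a) by at most $c/\sqrt m$, so we may assume $\|Y\|^2=n\rho$. Put
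$$L_1=\frac{\|X-\hat X\|^2-kD_1}{2D_1},\qquad L_0=\frac{\|X-\hat S\|^2-kD_0}{2D_0},\qquad \Delta_i=G_i-A+L_i .$$
Apply Lemma 1 with $P_{\bar Z}=q$, first to $F=\phi_{D_1}(x-\hat x)/\phi_{\sigma^2}(x)$ and then to $F=\phi_{D_0}(x-\hat s)/\phi_{\sigma^2}(x)$. In the two cases $\log F=kR_i+A_1-L_i$, so (5) gives
$$\mathbb Ee^{-\Delta_i}\le1,\qquad i=0,1.\tag{7}$$
Hence both $\Delta_i\ge-\frac12\log k$, except with probability at most $2/\sqrt k$.

The constraint on $X$ says that $L_1\le0$. To express the constraint on $S$, apply to $N$ an orthogonal map taking $X-\hat S$ to a nonnegative multiple of $(1,\dots,1)$. The image $N'$ is again $\mathcal N(0,\tau^2I_k)$ and is independent of $(X,Y,Z,\hat S)$. Put $r=\|X-\hat S\|$, $a=\sqrt{kD_0}$ and
$$\zeta=\frac1{\sqrt k}\sum_iN_i',\qquad B=\frac1{2D_0}\sum_i\big(N_i'^2-\tau^2+2\sqrt{D_0}\,N_i'\big).$$
Then $B$ is a centered i.i.d. sum of variance $kV_s$. Since $\|S-\hat S\|^2=r^2+2r\zeta+\|N'\|^2$,
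$$\frac{\|S-\hat S\|^2-kD_s}{2D_0}=L_0\Big(1+\frac{2\zeta}{r+a}\Big)+B .$$
Except with probability $c/k$, we have $|\zeta|\le a/4$. In that case the constraint on $S$ implies
$$L_0\le-B+\xi,\qquad \xi=4|\zeta B|/a,\tag{8}$$
because $|(1+\kappa)^{-1}-1|\le2|\kappa|$ for $|\kappa|\le\frac12$. By Cauchy–Schwarz, $\mathbb E\xi\le c$.

Outside an event of probability $c/\sqrt k$, successful reconstruction therefore requires
$$A\le G_1+\tfrac12\log k\quad\text{and}\quad A+B\le G_0+\tfrac12\log k+\xi .$$
Since $(B,\xi)$ is independent of $(A_1,A_2)$, inequality (6) removes $\xi$ at a cost of $c/\sqrt m$. Now replace $A$ by $\mathsf A$ conditionally on $B$, and then $B$ by $\mathsf B$ conditionally on $\mathsf A$. Each time the event is a half-line or empty, so the cost is again $c/\sqrt m$. This proves (a).

### 3) The upper bound

Let $D_1<D_0$. Apply (3) with $h$ the identity, $\hat X$ uniform on the sphere of radius $\sqrt{k(\sigma^2-D_1)}$, and $Y$ uniform on the sphere of radius $\sqrt{n\rho}$.

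*The hidden source.* If $\hat x\in\mathcal B(x)$, then $\|x+N-\hat x\|^2$ has mean at most $k(D_1+\tau^2)<kD_s$ and variance at most $ck$. By Chebyshev's inequality, the last term of (3) is at most $c/k$.

*The observable source.* Put
$$\delta=\frac{D_1}{\sigma^2},\qquad u=\frac{\|X\|^2}{k\sigma^2},\qquad w=\frac{(u-1)^2}{4\delta(1-\delta)} .$$
Since $\mathbb E(u-1)^2=2/k$, we have $w\le\frac12$ except with probability $c/k$. In that case $\mathcal B(X)$ cuts the reproduction sphere in a cap of half-angle $\vartheta$, where
$$\cos\vartheta=\frac{u+1-2\delta}{2\sqrt{u(1-\delta)}},\qquad\text{and so}\qquad\sin^2\vartheta=\frac\delta u(1-w).$$
A cap has at least the area of its base disc. Hence
$$p(X)\ge\frac{\Gamma(\frac k2+1)}{k\sqrt\pi\,\Gamma(\frac{k+1}2)}\sin^{k-1}\vartheta\ge\frac{\sin^k\vartheta}{\sqrt{2\pi k}},$$
where the second step uses the log-convexity of $\Gamma$. In particular, $\mathbb P[p(X)=0]\le c/k$. Using $\log u\le u-1$ and $-\log(1-w)\le2w$, we obtain
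$$-\log p(X)\le kR_1+A_1+\tfrac12\log k+\xi_1,\qquad\xi_1=1+kw,\quad\mathbb E\xi_1\le c.\tag{9}$$

*The channel.* Write $Y=\sqrt{n\rho}\,\Theta/\|\Theta\|$ with $\Theta\sim\mathcal N(0,I_n)$. The input $\sqrt\rho\,\Theta$ has output density $q$. By convexity of relative entropy,
$$\mathrm{KL}(P_Z\|q)\le\tfrac12\mathbb E\|Y-\sqrt\rho\,\Theta\|^2=\tfrac\rho2\,\mathbb E(\|\Theta\|-\sqrt n)^2\le\tfrac{\rho}{2n}\,\mathbb E(\|\Theta\|^2-n)^2=\rho .$$
Let $\xi_2=\big(\log\frac{dP_Z}{dq}(Z)\big)^+$. Since $-t\log t\le1$, we have $\mathbb E\xi_2\le\rho+1$. By (5),
$$-\imath(Y;Z)\le-nC+A_2+\xi_2 .\tag{10}$$

*Combining the estimates.* If $\xi_3$ is an independent unit exponential variable, then $\min\{1,e^v\}=\mathbb P[v+\xi_3\ge0]$. With $t=G_1-\frac12\log k$, equations (3), (9) and (10) give
$$\epsilon^*\le\mathbb P[A+\xi_1+\xi_2+\xi_3\ge t]+\frac ck\le\mathbb P[A\ge t]+\sum_{i=1}^3\mathbb P\big[|A-t|\le3\xi_i\big]+\frac ck .$$
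The pair $(A_1,\xi_1)$ is independent of $A_2$, and $(A_2,\xi_2,\xi_3)$ is independent of $A_1$. By (6), the sum is at most $c/\sqrt m$. Replacing $A$ by $\mathsf A$ proves (b). ∎

## Appendix D: Proof of Theorem 4

Put $b=R/C$. In case (a), $G_0=G_1=O(1)$. The bound of Theorem 3(a) then tends to the Gaussian measure of a union of two half-planes through the origin, which is
$$\frac12+\frac1{2\pi}\arctan\sqrt{\frac{V_s}{bV+1/2}}>\frac12 .$$

For case (b) we use Nelson's theorem [15]. Let $(Z,Z')$ be a Gaussian pair of vectors whose coordinate pairs are i.i.d. with squared correlation $\eta$. If $\ell\ge1$ and $\ell'=1+\eta(\ell-1)$, then
$$\big\|\mathbb E[\varphi(Z')\mid Z]\big\|_\ell\le\|\varphi(Z')\|_{\ell'}\quad\text{for all }\varphi\ge0 .$$

Suppose that, along a subsequence, there are codes with $\mathbb P[\mathcal E]\le\frac12+o(1)$. Scale so that $\sigma=1$, fix the decoder's randomness so that $\hat S=g(Z)$, and pad so that $\|Y\|^2=n\rho$. Then $D=D_0$, $n=bk+O(1)$ and $G_0=O(1)$. In the notation of Appendix C, let
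$$\Delta=G_0-A+L_0=\log\frac{\phi_1(X)\,\phi_1(Z-Y)}{\phi_D(X-g(Z))\,q(Z)} .\tag{11}$$

### 1) The converse must be nearly tight

The variable $B$ is asymptotically normal and independent of $L_0$. Hence (8) gives $\mathbb EQ(L_0/\sqrt{kV_s})\ge\frac12-o(1)$. By (7), $L_0=A+\Delta^++O_P(1)$. Since $A/\sqrt k$ has a centered normal limit, $\mathbb EQ(A/\sqrt{kV_s})\to\frac12$. Therefore
$$\mathbb E\Big[Q\Big(\frac A{\sqrt{kV_s}}\Big)-Q\Big(\frac{A+\Delta^+}{\sqrt{kV_s}}\Big)\Big]\to0 .$$
The function $Q$ is strictly decreasing and $A/\sqrt k$ is tight. This forces $\Delta^+=o_P(\sqrt k)$, and then $\Delta=o_P(\sqrt k)$ by (7).

### 2) It stays nearly tight on a slightly noisier channel

Let $Z'=Z+\sqrt h\,W'$, with $W'$ an independent standard Gaussian vector and $0<h<1$. The likelihood ratio of $(X,Y,Z')$ to $(X,Y,Z)$ has second moment $(1-h^2)^{-n/2}$. Choose $h\to0$ with $h\sqrt k\to\infty$ so slowly that
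$$(1-h^2)^{-n/2}\,\mathbb P[|\Delta|>\sqrt k]\to0 .$$
By Cauchy–Schwarz, (11) evaluated at $Z'$ is also at most $\sqrt k$ in absolute value, with probability tending to one.

Write $\approx$ for equality up to $o_P(kh)$. This absorbs all terms of order $\sqrt k$. We have $A\approx0$ at $Z$, and $A\approx\rho nh/(2(1+\rho))$ at $Z'$. Thus (11) yields
$$\|X-g(Z)\|^2\approx kD,\qquad\|X-g(Z')\|^2\approx kD',\qquad D'=D\Big(1+\frac{b\rho h}{1+\rho}\Big).$$
Fix $t>0$, and let $U$ be $X$ plus independent $\mathcal N(0,tI_k)$ noise. Define
$$f_d(u,z)=\frac{\phi_{d+t}(u-g(z))}{\phi_{1+t}(u)},\qquad I(d)=\frac k2\log\frac{1+t}{d+t} .$$
Expanding the squares gives
$$\log f_D(U,Z)\approx I(D),\qquad\log f_{D'}(U,Z')\approx I(D').\tag{12}$$

### 3) The two noise levels are incompatible

Put $\eta=(1+\rho)/(1+\rho+h)$, $\ell=\sqrt k$ and $\ell'=1+\eta(\ell-1)$. Define
$$\mu(u)=\int f_{D'}(u,z)\,\phi_{1+\rho+h}(z)\,dz,\qquad\psi(u,z)=\mathbb E\big[f_{D'}(u,z+\sqrt h\,W')^{1/\ell'}\big],$$
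and $H(u,z)=\psi(u,z)^\ell/\mu(u)^{\ell/\ell'}$. Nelson's theorem, applied to an input with density $q$, gives
$$\int H(u,z)\,q(z)\,dz\le1\quad\text{for every }u .\tag{13}$$

Both $\mu(U)$ and $f_{D'}(U,Z')^{1/\ell'}/\psi(U,Z)$ have mean one, so both are $O_P(1)$. Also $\ell/\ell'=\eta^{-1}+O(h/\sqrt k)$. By (12),
$$\log H(U,Z)\ge\frac\ell{\ell'}\log f_{D'}(U,Z')-O_P(\sqrt k)\approx\frac{I(D')}\eta .\tag{14}$$

On the other hand, (11) shows that weighting by $e^{-\Delta}$ gives $(U,Z)$ the density
$$q(z)\,\phi_{D+t}(u-g(z))=q(z)\,\phi_{1+t}(u)\,f_D(u,z).$$
By (13), $\mathbb E[e^{-\Delta}H(U,Z)/f_D(U,Z)]\le1$. Markov's inequality and (12) now give
$$\log H(U,Z)\le\Delta+\log f_D(U,Z)+O_P(1)\approx I(D).\tag{15}$$

Together, (14) and (15) give $\big(1+\frac h{1+\rho}\big)I(D')\le I(D)+o(kh)$. Comparing the terms of order $kh$ yields
$$(D+t)\log\frac{1+t}{D+t}\le Db\rho .$$
Letting $t\to\infty$ gives $1/D\le1+b\rho$. But $1/D=e^{2R}=(1+\rho)^b$, and this exceeds $1+b\rho$ because $b>1$. This contradiction proves (b). ∎
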